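# The Exact Price of Load Masking in Day-Ahead Scheduling of Demand Side Resources with Normal Forecast Errors

Claude

*Autonomous unpublished manuscript*

Demand side resources (DSRs) that are scheduled a day ahead shift random amounts of load to other periods. An operator who sees only net load cannot separate these shifts from forecast errors, so the schedule affects how well later load can be predicted. We determine the worst-case size of this masking effect for convex operating models with normal forecast errors and with shifts that are independent of the errors and across periods. Let $\rho$ be the largest correlation between past and future errors, and let $\theta=(1-\rho^2)^{-1/2}$. If the shifts are normal, or if they are log-concave and the errors are Markov, then a convex program yields a schedule that costs no more than the optimum under errors magnified by $\theta$. For every covariance matrix, $\theta$ is the smallest factor that such a convex approximation can guarantee. For first-order autoregressive errors, achieving any smaller constant factor is NP-hard, even with one generator and no integer variables. If the covariance matrix is unrestricted, every constant-factor approximation of the cost is NP-hard, even when load moves by at most four periods.

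*Key words:* Demand Response, Stochastic Unit Commitment, Decision-Dependent Information, Hardness of Approximation

## 1. Introduction

Demand side resources allow a system operator to buy load reductions one day in advance. The removed load reappears in earlier and later hours, in amounts that are unknown when the offer is accepted.

Anonymous (n.d.), which we call the *DSR paper*, combines such load shifting with multi-stage unit commitment under correlated load. It computes schedules by a local method and compares their cost with a perfect-information lower bound. It traces the non-convexity of the model to the binary commitment decisions: its Proposition 1 states that the continuous relaxation is convex if the load quantiles are convex in the schedule. One might therefore expect better algorithms and tighter convex bounds to close the optimality gap, at least for the relaxation.

We identify a second obstacle. The operator forecasts future load from past net load, and an accepted offer adds noise to those observations. We call this effect *load masking*. It makes the relaxation non-convex even when the quantiles that enter the reserve constraint are convex.

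We measure the effect by the factor by which forecast errors must be magnified to make up for it. Forecast errors are normal throughout, and shifts are independent of the errors and across periods. The answer depends on one number, the largest correlation $\rho$ between past and future errors. We obtain three results.

First, we bound the expected cost from both sides by convex functions of the schedule that differ only by a magnification of $\theta=(1-\rho^2)^{-1/2}$ (Theorem 1). This holds for every convex operating model whose constraints do not depend on the realized load. It requires either normal shifts, or log-concave shifts and Markov errors. The factor does not depend on the costs, the number of offers, or the size of the shifts.

Second, we show that $\theta$ is the best factor for convex bounds, for every covariance matrix (Theorem 2). The relaxation is convex in all instances exactly when the errors are uncorrelated.

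Third, we show that non-convex methods cannot do better in polynomial time unless P = NP. With autoregressive errors and one generator, every smaller constant factor is NP-hard to achieve (Theorem 3), whereas $\theta$ is achievable there for normal shifts. With the shift distribution of the DSR paper's base case and an unrestricted covariance matrix, the cost cannot be approximated within any constant factor (Theorem 4).

Section 2 discusses earlier work. Sections 3 and 4 describe the problem and the model. Section 5 states the results, Section 6 gives an example, and Section 7 concludes. The proofs are in the appendix.

## 2. Literature Review

Our results relate to models with decision-dependent information (Subsection 2.1) and use methods for comparing and reducing such models (Subsection 2.2).

### 2.1. Models with Decision-Dependent Information

Bayat et al. (2022) and Cavraro et al. (2026) study demand response in which the load distribution depends on the decision. Our concern is the effect of the decision on what can be learned from the load.

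In control theory this is known as the *dual effect* (Bar-Shalom and Tse 1974). Decisions that influence information can destroy convexity (Witsenhausen 1968) and tractability (Papadimitriou and Tsitsiklis 1986). Goel and Grossmann (2006) treat such decisions in stochastic programming. In supply chains, Kovtun et al. (2018) show that observing two normal demand streams separately is typically better than observing their sum. We are not aware of an earlier sharp bound on this advantage that covers all convex multi-stage costs.

The closest hardness results concern the choice of observations. Ye et al. (2021) rule out constant-factor approximation of sensor selection for Kalman filtering, and Foster et al. (2015) prove strong hardness results for sparse regression. Theorem 4 carries this type of argument over to load shifting. Theorems 1 and 3 go further by locating the exact threshold for a given strength of correlation.

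### 2.2. Comparison and Reduction Techniques

Our lower bound is an *information relaxation* in the sense of Brown et al. (2010). Bounding multi-stage programs through couplings and Jensen's inequality is an established technique (e.g., Kuhn 2008). Our coupling for normal shifts is a vector version of the comparison of normal experiments by posterior variances (Hansen and Torgersen 1974, Greenshtein 1996, Liang et al. 2022). For log-concave shifts we use an inequality of Hargé (2004). The number $\rho$ is the cosine of the angle between past and future studied by Helson and Szegő (1960).

Both reductions start from the gap version of set cover due to Bellare et al. (1993), in the form given by Arora et al. (1997). The first also uses pairwise independent hashing (Carter and Wegman 1979).

## 3. Problem Description

On the day before operation, the operator accepts a fraction $z_j\in[0,1]$ of each of $n$ offers. Offer $j$ removes $g_jz_j$ units of load from period $t_j$ and adds $g_jz_j\beta_{j,t}$ units to each other period $t$. The shift factors $\beta_{j,t}$ may be random. In the base case of the DSR paper, they are independent and uniform on $[0,1/4]$ for the four periods on either side of $t_j$, and zero elsewhere.

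During the day, the operator observes the net load of each period and then takes commitment and dispatch decisions. As in the DSR paper, the operator does not observe how net load divides into forecast error and shifted load. Imbalances are penalized, and the goal is to minimize expected total cost.

## 4. Model

We specify the load in Subsection 4.1 and the operations in Subsection 4.2. Subsection 4.3 introduces the convex model that provides our bounds.

### 4.1. Load Model

The net load in period $t=1,\dots,T$, where $T\ge2$, is

$$L^s_t(z)=\mu_t+s\,\xi_t+B_t\cdot z. \tag{1}$$

Here $\mu_t$ is the forecast of gross load minus intermittent generation, and $\xi\sim N(0,\Sigma)$ is the forecast error, with $\Sigma$ positive definite. The vector $B_t$ has entries $g_j\beta_{j,t}$ if $t\neq t_j$ and $-g_j$ if $t=t_j$. We assume that $\xi,B_1,\dots,B_T$ are independent and integrable. The parameter $s>0$ magnifies the errors but not the shifts. The actual problem has $s=1$.

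Let $\rho<1$ be the largest correlation, over all $t$, between a linear combination of $\xi_{\le t}=(\xi_1,\dots,\xi_t)$ and a linear combination of $\xi_{>t}$. Then $\theta=(1-\rho^2)^{-1/2}$ is the smallest number such that

$$\operatorname{Cov}(\xi_{>t})\preceq\theta^2\operatorname{Cov}(\xi_{>t}\mid\xi_{\le t}),\qquad t=1,\dots,T-1. \tag{2}$$

If $\xi$ is Markov and $Y$ is linear in $\xi_{>t}$, then $\mathbb E[Y\mid\xi_{\le t}]=\mathbb E[\mathbb E[Y\mid\xi_{t+1}]\mid\xi_t]$. Hence $\rho=\max_t|\operatorname{Corr}(\xi_t,\xi_{t+1})|$ in this case. In particular, $\rho=a$ for the autoregressive covariance $\Sigma_{tt'}=a^{|t-t'|}$ with $0<a<1$.

### 4.2. Operating Model

A *convex system* consists of a closed convex set $\mathcal K$ of pairs $(z,x)$, with $z\in[0,1]^n$ and $x=(x_0,\dots,x_T)$, and a continuous convex cost $c(z,x,l)\ge0$. Each $x_t$ is a finite-dimensional vector. A *policy* is an integrable random vector $x$ with $(z,x)\in\mathcal K$ such that $x_t$ is a function of $L^s_1(z),\dots,L^s_t(z)$. We define

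$$V_s(z)=\inf_x\mathbb E\,c\big(z,x,L^s(z)\big),\qquad V_s^*=\inf_zV_s(z). \tag{3}$$

Apart from its reserve constraint, the continuous relaxation in the DSR paper is a convex system. This includes offer prices, ramping limits, minimum up and downtimes, start-up costs, and imbalance penalties. A reserve requirement that is a convex constraint on $(z,x)$ can be included in $\mathcal K$ and is then held fixed as $s$ varies. We do not cover chance constraints that are conditional on the load history.

Most of our negative results use a *single-unit system*. The output $u_t\in[0,G]$ of period $t$ is chosen in period $t-1$, and the cost is

$$\sum_{t=1}^Tc_t\,|L^s_t(z)-u_t|,\qquad c_t\ge0. \tag{4}$$

This is the relaxation in the DSR paper for one generator whose minimum and maximum output both equal $G$, with up and downtimes of one period and no costs other than imbalance penalties. An unconditional reserve constraint can be made slack by adding two large fast-start units that are too expensive to run.

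We call a convex system *homogeneous* if $x$ ranges over a linear subspace, $z$ ranges over $[0,1]^n$, and the cost is a nonnegative linear function of $z$ plus a seminorm of $(x,l)$. The *homogeneous variant* of a single-unit system has cost (4), with each $u_t$ either unrestricted or fixed at zero.

### 4.3. Metered Model

Suppose that shifted load is metered separately, so that $x_t$ may depend on $\xi_{\le t}$ and $B_1,\dots,B_t$. We write $M_s(z)$ and $M^*_s$ for the resulting values in (3). Metered policies still cannot see the future, so $M_1^*$ is at least as large as the perfect-information bound for the same convex system.

## 5. Bounds and Their Limits

Subsection 5.1 bounds the actual model by metered models. Subsections 5.2 and 5.3 show that the bounds cannot be improved.

### 5.1. Convex Bounds

**Theorem 1.** *Suppose that*

*(a) every $B_t$ is normal, possibly degenerate, or*

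*(b) $\xi$ is Markov and every $B_t$ has a log-concave law.*

*Then, for every convex system and every $s>0$, the function $M_s$ is convex and*

$$M_s(z)\le V_s(z)\le M_{\theta s}(z)\qquad\text{for all }z.$$

Case (b) includes independent uniform shift factors. In the proof, the operator uses the observed net load to simulate the meter readings of a system with larger errors and then follows a policy for that system. The simulation must have exactly the right law and must not use future observations.

The theorem gives a guarantee for a lower bound and for a schedule.

**Corollary 1.** *Under the assumptions of Theorem 1, $V^*_{1/\theta}\le M_1^*\le V_1^*$. If $M_\theta(\hat z)\le M_\theta^*+\delta$, then $V_1(\hat z)\le V_\theta^*+\delta$. If the system is homogeneous, then also $V_1(\hat z)\le\theta V_1^*+\delta$.*

A weaker factor is available for all shift distributions. It covers the base case of the DSR paper with any covariance matrix.

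**Proposition 1.** *Without assumptions (a) and (b), Theorem 1 holds with $\sqrt\kappa$ in place of $\theta$, where $\kappa$ is the condition number of the correlation matrix of $\xi$. In particular, $V_s=M_s$ is convex if $\Sigma$ is diagonal.*

### 5.2. Limits of Convex Approximation

Theorem 1 places the convex function $M_\theta$ between $V_1$ and $V_\theta$. The next result shows that there may be no room for a convex function at any smaller magnification. Fix a real random variable $U$ with a log-concave density, for example a normal or a uniform one.

**Theorem 2.** *Let $\Sigma$ be any positive definite matrix. The following instances exist with one offer, each of whose shift factors is zero or an independent copy of $U$.*

*(a) For every $0<s<\theta$, there is a convex system for which no convex function $F$ satisfies $V_1\le F\le V_s$ on $[0,1]$.*

*(b) If $\Sigma$ is not diagonal, there is a single-unit system for which $V_1$ is not convex.*

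For normal $U$, the $p$-quantile of $L^1_t(z)$ is an affine function plus $\Phi^{-1}(p)\,(\Sigma_{tt}+\operatorname{Var}(B_t\cdot z))^{1/2}$. It is convex in $z$ for every $p\ge1/2$. Part (b) therefore contradicts Proposition 1 of the DSR paper when its hypothesis is read at the reserve level. Requiring convexity at all levels would make every quantile affine, because the quantiles integrate to the mean, and would exclude that paper's own base case.

The difficulty is that the hypothesis concerns marginal distributions, while the dynamic program uses conditional ones. The validity of the perfect-information bound is not affected.

### 5.3. Limits of Polynomial-Time Algorithms

Let $\mathcal C(a,U)$ be the class of single-unit systems with $\Sigma_{tt'}=a^{|t-t'|}$ in which every shift factor is a constant or an independent copy of $U$. The data $\mu_t,c_t,g_j,G$ and the constant shift factors are rational, with numerators and denominators written in unary.

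**Theorem 3.** *Fix $U$, a rational $a\in(0,1)$, and a rational $s$ with $1\le s<\theta=(1-a^2)^{-1/2}$. There is a $\delta>0$ such that each of the following tasks is NP-hard, both on $\mathcal C(a,U)$ and on its homogeneous variant:*

1. *finding a schedule $z$ with $V_1(z)\le V_s^*+\delta$;*
2. *finding a number in $[V^*_{1/s}-\delta,\;V_1^*+\delta]$;*
3. *finding a schedule $z$ with $V_1(z)\le sV_1^*+\delta$.*

Convexity alone does not make a multi-stage program tractable. On these classes, however, the metered model is tractable, so the threshold is exact.

**Proposition 2.** *Let $U$ be normal and $s=\theta$. On both classes, Tasks 1 and 2 can be solved in time polynomial in the input size and $1/\delta$. The same holds for Task 3 on the homogeneous variant.*

The instances behind Theorem 3 shift load over long distances. The last theorem uses only local shifts and places the difficulty in the covariance matrix.

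**Theorem 4.** *Consider single-unit systems in which every offer shifts independent, uniform $[0,1/4]$ fractions to the four preceding and the four following periods, and $\Sigma$ is part of the input. For every constant $R\ge1$, it is NP-hard to find a schedule $z$ with $V_1(z)\le RV_1^*$.*

## 6. Numerical Example

For $a=0.5$, $0.8$, $0.9$, and $0.95$, the factor $\theta$ equals $1.15$, $1.67$, $2.29$, and $3.20$.

Take two periods with unit error variances and correlation $0.9$. One offer in period 2 shifts a normal amount with standard deviation $10z$ into period 1. The output $u_2$ is unrestricted, and the cost is $\sqrt{\pi/2}\,|L_2-u_2|+0.1(1-z)$. The last term represents peak cost that the offer would avoid. Normal conditioning gives

$$V_1(z)=\sqrt{1-\frac{0.81}{1+100z^2}}+0.1(1-z).$$

| $z$ | 0 | 0.1 | 0.2 | 0.5 | 1 |
|---|---|---|---|---|---|
| $M_1(z)$ | 0.536 | 0.526 | 0.516 | 0.486 | 0.436 |
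| $V_1(z)$ | 0.536 | 0.861 | 0.995 | 1.034 | 0.996 |
| $M_\theta(z)$ | 1.100 | 1.090 | 1.080 | 1.050 | 1.000 |

**Table 1** Expected cost and its convex bounds

The actual cost starts at the lower bound and ends close to the upper bound. Full acceptance is a strict local minimum and is also optimal under perfect information. Yet it costs 86% more than rejecting the offer.

## 7. Conclusion

Random load shifts change both the load profile and the operator's information. For normal errors and under either assumption of Theorem 1, the worst-case price of the second effect is exactly a magnification of the errors by $(1-\rho^2)^{-1/2}$. Neither convex approximation nor, unless P = NP, any polynomial-time algorithm can guarantee less. Metering shifted load separately removes the effect and makes the relaxation convex.

One case remains open. For uniform shifts and errors that are not Markov, we have shown only that the best factor for convex bounds lies between $\theta$ and $\sqrt\kappa$.

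## Appendix. Notation

| Symbol | Meaning |
|---|---|
| $z$, $B_t$ | schedule; effect of the offers on the load of period $t$ |
| $\xi$, $\Sigma$, $s$ | forecast error, its covariance, its magnification |
| $\rho$, $\theta$ | past–future correlation; $(1-\rho^2)^{-1/2}$ |
| $V_s$, $M_s$ | expected cost without and with metering |
| $u_t$, $G$, $c_t$ | output, capacity, imbalance penalty |
| $\nu$ | $\sqrt{2/\pi}$, the mean absolute value of a standard normal variable |
| $\bar f$ | supremum of the density of $U$ |

## EC.1. Auxiliary Results

We write $P\le_{cx}Q$ if $\int\varphi\,dP\le\int\varphi\,dQ$ for every convex $\varphi$. We use four published facts.

- **(F1)** Products, linear images, and convolutions of log-concave laws are log-concave (Prékopa 1973).
- **(F2)** If a law on $\mathbb R$ has a log-concave density with respect to $N(0,v)$, then its centered version is $\le_{cx}N(0,v)$ (Hargé 2004).
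- **(F3)** If probability kernels with finite first moments satisfy $P_l\le_{cx}Q_l$ for every $l$, then $P_l$ and $Q_l$ have a martingale coupling that depends measurably on $l$ (Leskelä and Vihola 2017, Theorem 1.3).
- **(F4)** Fix $C>1$. Given sets $S_1,\dots,S_n\subseteq\{1,\dots,m\}$ and an integer $1\le k\le n$, it is NP-hard to distinguish *yes-instances*, in which $k$ of the sets partition $\{1,\dots,m\}$, from *no-instances*, in which every cover uses at least $Ck$ sets (Bellare et al. 1993; Arora et al. 1997, Proposition 6).

The first lemma turns a simulation of the metered model into a bound.

**Lemma EC.1.** *Fix $z$ and $\lambda>0$. Let $L=L^1(z)$, and let $\omega$ be auxiliary randomness independent of $L$. Suppose that*

1. *each pair $(\xi'_t,B'_t)$ is a function of $(L_{\le t},\omega)$;*
2. *$(\xi',B')$ has the law of $(\lambda\xi,B)$;*
3. *the load $L'_t=\mu_t+\xi'_t+B'_t\cdot z$ satisfies $\mathbb E[L'\mid L]=L$.*

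*Then $V_1(z)\le M_\lambda(z)$.*

*Proof.* Apply any metered policy to $(\xi'/\lambda,B')$ and call its decisions $x'$. By Condition 2, $\mathbb E\,c(z,x',L')$ is the cost of that policy in the model $M_\lambda$.

Set $x=\mathbb E[x'\mid L]$. By Condition 1, $x_t$ is obtained by integrating a function of $(L_{\le t},\omega)$ over $\omega$, so it depends only on $L_{\le t}$. Since $\mathcal K$ is closed and convex, $(z,x)\in\mathcal K$. Condition 3 and Jensen's inequality give $\mathbb E\,c(z,x,L)\le\mathbb E\,c(z,x',L')$. ∎

The second lemma shows that large shifts make observations useless.

**Lemma EC.2.** *Let $(Y,X_1,\dots,X_r)$ be a centered normal vector, let $U_1,\dots,U_r$ be independent copies of $U$, and let $W$ be a random element, with these three groups independent. Let $h_i\ge h>0$. If $y$ is a function of $W$ and of $X_i+h_iU_i$, $i=1,\dots,r$, then*

$$\mathbb E|Y-y|\ge\mathbb E|Y|-\frac{2\bar f}{h}\sum_{i=1}^r\mathbb E|YX_i|.$$

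*Proof.* By independence, we may fix $W$. Let $P_X$ be the law of the observations given $X$. The density $f$ of $U$ is unimodal, so $\frac12\int|f(u)-f(u-d)|\,du\le\bar f|d|$. The total variation distance between $P_X$ and $P_{-X}$ is therefore at most $\tau(X)=(2\bar f/h)\sum_i|X_i|$.

The vectors $(Y,X)$ and $(-Y,-X)$ have the same law, and $|Y-y|+|Y+y|\ge2|Y|$. Integrating over the common part of $P_X$ and $P_{-X}$ gives

$$\mathbb E|Y-y|=\tfrac12\,\mathbb E\Big[\int|Y-y|\,dP_X+\int|Y+y|\,dP_{-X}\Big]\ge\mathbb E\big[|Y|(1-\tau(X))\big].\qquad∎$$

## EC.2. Proofs of Theorems

### Proof of Theorem 1

The information available to a metered policy does not depend on $z$, and the load is affine in $z$. A convex combination of two schedules and their metered policies is therefore feasible, and convexity of $c$ shows that $M_s$ is convex. Every policy is also a metered policy, so $M_s\le V_s$. Neither step uses (a) or (b).

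Rescaling $\Sigma$ does not change $\theta$, so it remains to prove $V_1(z)\le M_\theta(z)$. We fix $z$, write $L=L^1(z)$, and verify the conditions of Lemma EC.1 with $\lambda=\theta$. Every random draw below uses fresh auxiliary randomness.

**Case (a).** Let $(\xi^\circ,B^\circ)$ have the law of $(\theta\xi,B)$, and let $L^\circ_t=\mu_t+\xi_t^\circ+B_t^\circ\cdot z$. Let $I_t^\circ$ be $(\xi^\circ_t,B^\circ_t)$ minus its conditional mean given the earlier pairs. These innovations are independent and centered normal. Each pair $(\xi_t^\circ,B_t^\circ)$ is an affine function of $I^\circ_1,\dots,I^\circ_t$, so there are deterministic matrices $A_t$ with

$$L^\circ=\mathbb EL+\sum_{t=1}^TA_tI_t^\circ.$$

For $t=0,\dots,T$, define the deterministic matrices

$$R_t=\operatorname{Cov}(L\mid L_{\le t}),\qquad R_t^\circ=\operatorname{Cov}(L^\circ\mid I^\circ_{\le t}).$$

Then $\operatorname{Cov}(A_tI_t^\circ)=R^\circ_{t-1}-R^\circ_t$ and $R_T=R^\circ_T=0$.

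Both $R_t$ and $R_t^\circ$ vanish outside the block of indices greater than $t$. Let $\Delta_t$ be the diagonal matrix with entries $\operatorname{Var}(B_{t'}\cdot z)$, $t'>t$. On that block, (2) gives

$$R_t\preceq\operatorname{Cov}(\xi_{>t})+\Delta_t\preceq\theta^2\operatorname{Cov}(\xi_{>t}\mid\xi_{\le t})+\Delta_t=R_t^\circ. \tag{EC.1}$$

For $t=0$, the middle inequality holds because $\theta\ge1$.

The forecast revision $d_t=\mathbb E[L\mid L_{\le t}]-\mathbb E[L\mid L_{<t}]$ has law $N(0,R_{t-1}-R_t)$ and is independent of $L_{<t}$. We now construct random vectors $I_t$ and $w_t$ with the following properties:

- $I_1,\dots,I_t,w_t$ are functions of $L_{\le t}$ and of the auxiliary randomness used so far;
- they are mutually independent;
- $I_t$ has the law of $I_t^\circ$, and $w_t\sim N(0,R_t^\circ-R_t)$.

The last law exists by (EC.1). Start by drawing $w_0$ independently of $L$.

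At step $t$, the revision $d_t$ is independent of everything constructed so far. Hence $w_{t-1}+d_t$ is independent of $I_1,\dots,I_{t-1}$ and has law $N(0,R^\circ_{t-1}-R_t)$. This is also the law of $A_tI+w$, where $I$ is distributed as $I_t^\circ$ and $w\sim N(0,R_t^\circ-R_t)$ is independent of $I$. Draw $(I_t,w_t)$ from the conditional law of $(I,w)$ given

$$A_tI+w=w_{t-1}+d_t. \tag{EC.2}$$

Then $(I_t,w_t)$ has the law of $(I,w)$ and is independent of $I_1,\dots,I_{t-1}$. This completes the step.

Build $(\xi'_t,B'_t)$ from $I_1,\dots,I_t$ by the affine functions that produce $(\xi^\circ_t,B_t^\circ)$. Conditions 1 and 2 hold. Summing (EC.2) over $t$ and using $w_T=0$ yields

$$L'=\mathbb EL+\sum_tA_tI_t=\mathbb EL+\sum_td_t+w_0=L+w_0.$$

Since $w_0$ is centered and independent of $L$, Condition 3 holds.

**Case (b).** Write $\xi_t=a_t\xi_{t-1}+e_t$ with independent normal $e_t$ and $\xi_0=0$. By (2),

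$$\Sigma_{tt}\le\theta^2\operatorname{Var}(e_t). \tag{EC.3}$$

Let $\hat\xi_t=\mathbb E[\xi_t\mid L_{\le t}]$. Since $e_t$ is independent of $L_{<t}$, the prediction error is

$$p_t=\xi_t-\mathbb E[\xi_t\mid L_{<t}]=\xi_t-a_t\hat\xi_{t-1}.$$

We first bound its conditional law. For $t\ge2$, write $\xi_{<t}=b\,\xi_t+Q$, where $Q$ is a nondegenerate normal vector independent of $\xi_t$. Then $L_{<t}=b\,\xi_t+Z$, where $Z$ is the sum of $Q$, a constant, and the vector of earlier shifts. By (F1), $Z$ has a positive log-concave density $q$, and $Z$ is independent of $\xi_t$.

Given $L_{<t}=l$, the density of $\xi_t$ with respect to $N(0,\Sigma_{tt})$ is thus proportional to the log-concave function $y\mapsto q(l-by)$. By (F2) and (EC.3),

$$\operatorname{Law}(p_t\mid L_{<t})\le_{cx}N(0,\Sigma_{tt})\le_{cx}N\big(0,\theta^2\operatorname{Var}(e_t)\big). \tag{EC.4}$$

For $t=1$, this follows directly from $p_1=\xi_1$.

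In period $t$ we make two draws. First, draw $(p'_t,B'_t)$ from the conditional law of $(p_t,B_t)$ given $L_{\le t}$. Second, draw $e'_t$, given $(L_{<t},p'_t)$, from the martingale coupling that (F3) provides for (EC.4). Set $\xi'_t=a_t\xi'_{t-1}+e'_t$, with $\xi_0'=0$. Condition 1 holds by construction.

The triple $(L_{\le t},p'_t,B'_t)$ has the law of $(L_{\le t},p_t,B_t)$ and is independent of the auxiliary randomness of earlier periods. Moreover, $B_t$ is independent of $(L_{<t},p_t)$. Given $L_{<t}$ and all earlier draws, $e'_t$ and $B_t'$ are therefore independent, with the laws of $\theta e_t$ and $B_t$. This proves Condition 2.

Finally, the martingale property gives

$$\mathbb E[e'_t\mid L]=\mathbb E[p'_t\mid L]=\mathbb E[p_t\mid L_{\le t}]=\hat\xi_t-a_t\hat\xi_{t-1}.$$

By induction, $\mathbb E[\xi'_t\mid L]=\hat\xi_t$. We also have $\mathbb E[B'_t\mid L]=\mathbb E[B_t\mid L_{\le t}]$. Hence

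$$\mathbb E[L'_t\mid L]=\mathbb E[\mu_t+\xi_t+B_t\cdot z\mid L_{\le t}]=L_t,$$

which is Condition 3. ∎

### Proof of Theorem 2

Take $t<T$ and a linear combination $Y=b\cdot\xi_{>t}$ with variance one. Let $\sigma^2=\operatorname{Var}(Y\mid\xi_{\le t})$, and suppose that $s\sigma<1$.

Place one offer of quantity $h$ in period $T$. Its shift factors into periods $1,\dots,t$ are independent copies of $U$, and all others are zero. The only decision is a number $x_t\in\mathbb R$, and the cost is $|x_t-b\cdot l_{>t}|$. The shifts after period $t$ are deterministic, so they and $\mu$ can be absorbed into $x_t$.

At $z=0$, the operator observes $\xi_{\le t}$ and can choose the conditional mean, so $V_s(0)\le s\sigma\nu$. At $z=1$, choosing the unconditional mean gives $V_s(1)\le s\nu$. For $z>0$, Lemma EC.2 gives $V_1(z)\ge\nu-K/(hz)$, where $K$ depends only on $\Sigma$ and $U$.

Choose $z\in(0,1)$ with $(1-z)s\sigma+zs<1$. For sufficiently large $h$,

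$$V_1(z)>(1-z)V_s(0)+zV_s(1). \tag{EC.5}$$

No convex function can then lie between $V_1$ and $V_s$.

For (a), the minimality of $\theta$ in (2) provides $t$ and $Y$ with $\sigma=1/\theta$.

For (b), choose $t$ such that $\xi_{t+1}$ is correlated with $\xi_{\le t}$, and let $Y=\xi_{t+1}/\Sigma_{t+1,t+1}^{1/2}$. Then $\sigma<1$, so (EC.5) holds with $s=1$. The cost has the form (4), with a positive penalty only in period $t+1$.

Now set $\mu_{t+1}=G/2$ and restrict the output to $[0,G]$. This does not decrease the left side of (EC.5). Projecting the two policies above onto $[0,G]$ raises their costs by amounts that vanish as $G\to\infty$. Hence (EC.5) persists for large $G$. ∎

### Proof of Theorem 3

Choose a rational $\varepsilon>0$ and a $\delta>0$ such that

$$s\nu(1/\theta+3\varepsilon)+2s\delta<\nu(1-3\varepsilon). \tag{EC.6}$$

Take an instance of (F4) with $C=\lceil2/\varepsilon^2\rceil$.

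**Test sets.** Let $q$ be the smallest prime with $q\ge\max\{n,k/\varepsilon\}$, and let $\ell=\lfloor\varepsilon q/k\rfloor$. Define the $q^2$ test sets

$$A_{v,w}=\{j\in\{1,\dots,n\}:(vj+w\bmod q)<\ell\},\qquad v,w\in\{0,\dots,q-1\}.$$

For a uniformly chosen test set $A$, the events $j\in A$ are pairwise independent. Each has probability $p=\ell/q\in[\varepsilon/(2k),\varepsilon/k]$. For $J\subseteq\{1,\dots,n\}$, the union bound and Chebyshev's inequality give

$$|J|\le k\ \Rightarrow\ \mathbf P\{A\cap J\ne\emptyset\}\le\varepsilon, \tag{EC.7}$$

$$|J|\ge Ck\ \Rightarrow\ \mathbf P\{A\cap J=\emptyset\}\le\frac1{p|J|}\le\varepsilon. \tag{EC.8}$$

**Instance.** Fix $r\ge1$ with $a^{2r+2}\le\varepsilon$. Choose an integer $H\ge\max\{\theta,2m,8nr\bar f\}/\varepsilon$ of polynomial magnitude. There is one offer of quantity $H$ for each set $S_j$, and the capacity is $G=H$. The horizon consists of the following periods, in this order.

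- There are $n$ *offer periods*, one for each offer, with forecast and penalty zero.
- There are $m$ *surplus periods*, one for each element $i$, with forecast $-H$ and penalty $2/H$. Offer $j$ has shift factor $1$ into this period if $i\in S_j$.
- There is one *block* for each test set $A$. It starts with $r$ *signal periods*, with forecast and penalty zero. Each offer $j\in A$ has an independent copy of $U$ as its shift factor into each of them. The block ends with a *target period*, with forecast $H/2$ and penalty $1/q^2$.

All other shift factors are zero. In the homogeneous variant, output is unrestricted in target periods and zero elsewhere. The instance has polynomial size in unary, and the estimates below apply to both variants.

**A partition gives a cheap schedule.** Let $J$ index a partition by $k$ sets, let $z$ be its indicator vector, and let $\lambda\in[1,\theta]$ be the magnification. The load of each surplus period is $\lambda\xi_t$. With zero output, these periods cost $2m\lambda\nu/H\le\lambda\nu\varepsilon$ in total.

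Consider a block with target period $t$. If its test set misses $J$, the last signal period reveals $\xi_{t-1}$. Let $u_t$ be the projection of $H/2+a\lambda\xi_{t-1}$ onto $[0,H]$. Since $(|y|-H/2)^+\le y^2/(2H)$,

$$\mathbb E|L^\lambda_t-u_t|\le\lambda\nu\sqrt{1-a^2}+\frac{\lambda^2}{2H}\le\lambda\nu(1/\theta+\varepsilon).$$

In all other blocks, take $u_t=H/2$, which has expected imbalance $\lambda\nu$. By (EC.7), these form at most a fraction $\varepsilon$ of the blocks. Thus, in a yes-instance,

$$V_\lambda^*\le\lambda\nu(1/\theta+3\varepsilon),\qquad1\le\lambda\le\theta. \tag{EC.9}$$

**A cheap schedule gives a small cover.** For any schedule $z$, let $J(z)=\{j:z_j\ge1/(2n)\}$. We claim that

$$V_1(z)<\nu(1-3\varepsilon)\ \Rightarrow\ J(z)\text{ is a cover with fewer than }Ck\text{ sets}. \tag{EC.10}$$

Suppose that $J(z)$ does not cover element $i$. Then $\sum_{j:i\in S_j}z_j\le1/2$, and the mean load of its surplus period is at most $-H/2$. Output in this period is nonnegative, so it costs at least $1>\nu$.

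Suppose instead that $|J(z)|\ge Ck$. Consider a block whose test set contains some $j\in J(z)$, and let $t_0$ be the period before the block. Put

$$X_i=\xi_{t_0+i}-a^i\xi_{t_0}\quad(i=1,\dots,r+1),\qquad Y=X_{r+1}.$$

Let $W$ consist of $\xi_{\le t_0}$ and all shift factors except the factors $U_1,\dots,U_r$ of offer $j$ into this block. The output of the target period is a function of $W$ and of $X_i+Hz_jU_i$, $i\le r$. The load of that period is $Y$ plus a function of $W$.

All $X_i$ have variance at most one, and $Hz_j\ge H/(2n)$. By Lemma EC.2, the expected imbalance is at least

$$\nu\sqrt{1-a^{2r+2}}-\frac{4nr\bar f}{H}\ge\nu(1-2\varepsilon).$$

By (EC.8), this applies to at least a fraction $1-\varepsilon$ of the blocks. Hence $V_1(z)\ge\nu(1-3\varepsilon)$, which proves (EC.10).

**The three tasks.** In a yes-instance, (EC.6) and (EC.9) show that every solution $z$ of Task 1 or Task 3 has $V_1(z)<\nu(1-3\varepsilon)$. By (EC.10), $J(z)$ is then a cover with fewer than $Ck$ sets. A no-instance has no such cover. Inspecting $J(z)$ therefore decides the instance.

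For Task 2, divide all forecasts, all offer quantities, and the capacity by $s$. The optimal value of the new instance at magnification $\lambda$ is $V^*_{\lambda s}/s$. Multiplying a solution of Task 2 for the new instance by $s$ gives a number in $[V_1^*-s\delta,V_s^*+s\delta]$.

In a yes-instance, this number is at most $s\nu(1/\theta+3\varepsilon)+s\delta$. In a no-instance, it is at least $\nu(1-3\varepsilon)-s\delta$. By (EC.6), a fixed rational threshold separates the two cases. ∎

### Proof of Theorem 4

Take an instance of (F4) with an integer $C>6R$. Set

$$\Lambda=Ck,\qquad H=64n,\qquad G=\Lambda(m+1),\qquad\eta=\frac1{\Lambda(k+1)+n},\qquad T=9n+1.$$

Offer $j$ has quantity $H$ and lies in period $t_j=9j-4$. The shift windows are disjoint and do not contain period $T$. Each period $t_j$ has forecast $G+H$ and penalty $1/H$. Period $T$ has forecast $G/2$ and penalty $\Lambda$. All other forecasts and penalties are zero.

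Let $\Theta_1,\dots,\Theta_m$ and $N_1,\dots,N_T$ be independent standard normal variables. Define

$$\xi_{t_j+1}=\sum_{i\in S_j}\Theta_i+\eta N_{t_j+1},\qquad\xi_T=\sum_{i=1}^m\Theta_i+\eta N_T,$$

and let $\xi_t=\eta N_t$ in all other periods. The covariance matrix is rational and positive definite.

**A partition gives a cheap schedule.** Let $J$ index a partition by $k$ sets. Reject the offers in $J$ and accept all others in full. With output $G$, the periods $t_j$ cost at most $k+n\eta$ in total.

Let $u_T$ be the projection of $y=G/2+\sum_{j\in J}L_{t_j+1}$ onto $[0,G]$. Projection is nonexpansive, so

$$\mathbb E|L_T-u_T|\le\mathbb E|L_T-y|+\mathbb E\operatorname{dist}(L_T,[0,G])\le\eta(k+1)+\frac{m+1}{2G}.$$

Hence $V_1^*\le k+3/2\le3k$.

**A cheap schedule gives a small cover.** For any $z$, let $J=\{j:z_j<1/2\}$. Output cannot exceed $G$, so period $t_j$ costs at least $1-z_j$. Thus $V_1(z)\ge|J|/2$.

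Suppose that $J$ does not cover element $i$. Before period $T$, the variable $\Theta_i$ enters only the loads of periods $t_j+1$ with $i\in S_j$. Each of these loads contains the shift $Hz_j\beta_{j,t_j+1}$, with $z_j\ge1/2$.

Apply Lemma EC.2 with $Y$ and all the $X$'s equal to $\Theta_i$, with $\bar f=4$ and $h=H/2$, and with all remaining underlying random variables in $W$. It gives

$$\mathbb E|L_T-u_T|\ge\nu-\frac{16n}{H}=\nu-\frac14>\frac12.$$

Hence $V_1(z)\ge Ck/2$ in this case.

Every schedule with $V_1(z)<Ck/2$ therefore yields a cover with fewer than $Ck$ sets. In a yes-instance, an $R$-approximate schedule costs at most $3kR<Ck/2$. In a no-instance, no such cover exists. Inspecting $J$ decides the instance. ∎

## EC.3. Proof of Corollary 1

Theorem 1 gives $V_{1/\theta}\le M_1\le V_1\le M_\theta\le V_\theta$ pointwise. The first two claims follow.

For a homogeneous system, let $x(\xi,B)$ be a metered policy and define

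$$x'=\frac{\theta+1}{2}\,x(\xi,B)-\frac{\theta-1}{2}\,x(-\xi,B).$$

This is a feasible metered policy, because decisions range over a subspace. The same linear combination of the loads $L^1(z)$ at $(\xi,B)$ and at $(-\xi,B)$ equals $L^\theta(z)$. These two arguments have the same law. The triangle inequality for the seminorm and the nonnegativity of the offer cost give $M_\theta\le\theta M_1$. Therefore

$$V_1(\hat z)\le M_\theta^*+\delta\le\theta M_1^*+\delta\le\theta V_1^*+\delta.\qquad∎$$

## EC.4. Proofs of Propositions

### Proof of Proposition 1

As in the proof of Theorem 1, only $V_1\le M_{\sqrt\kappa}$ remains to be shown. Let $D$ be the diagonal part of $\Sigma$ multiplied by the largest eigenvalue of the correlation matrix. Then $\Sigma\preceq D\preceq\kappa\Sigma$.

Draw $\zeta\sim N(0,D-\Sigma)$ and $\zeta'\sim N(0,\kappa\Sigma-D)$ independently of each other and of $(\xi,B)$. The pairs $(\xi_t+\zeta_t,B_t)$ are independent across periods. In period $t$, draw $(\tilde\xi_t,B'_t)$ from the conditional law of this pair given $L_t+\zeta_t$.

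Then $(\tilde\xi,B')$ has the law of $(\xi+\zeta,B)$, and $\mu_t+\tilde\xi_t+B'_t\cdot z=L_t+\zeta_t$. With $\xi'=\tilde\xi+\zeta'$, we obtain $L'=L+\zeta+\zeta'$, and Lemma EC.1 applies with $\lambda=\sqrt\kappa$. A diagonal $\Sigma$ has $\kappa=1$. ∎

### Proof of Proposition 2

Let $\lambda\in\{1,\theta\}$. In the metered model, the periods decouple. Given the history before period $t$, the load is normal with mean $\bar L_t(z)+\lambda a\xi_{t-1}$, where $\bar L_t(z)=\mu_t+\mathbb EB_t\cdot z$ and $\xi_0=0$. Its variance is

$$\tau_t(z)^2=\lambda^2\operatorname{Var}(\xi_t\mid\xi_{<t})+\operatorname{Var}(B_t\cdot z).$$

The best output is the point of the admissible interval $\mathcal I_t$ that is closest to the conditional mean. With an independent standard normal variable $N$,

$$M_\lambda(z)=\sum_{t=1}^Tc_t\,\mathbb E\Big|\operatorname{dist}\big(\bar L_t(z)+\lambda a\xi_{t-1},\,\mathcal I_t\big)+\tau_t(z)N\Big|.$$

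Each term is a two-dimensional normal integral of a function whose Lipschitz constant and value at the origin are polynomially bounded in the unary input size. Truncation and a grid evaluate it to accuracy $\delta'$ in time polynomial in that size and $1/\delta'$.

The formula defines a convex function of $z\in\mathbb R^n$. Since $\tau_t(z)\ge\sqrt{1-a^2}$, it is smooth, and its value, gradient, and the Lipschitz constant of its gradient are polynomially bounded near $[0,1]^n$. Finite differences therefore give gradients to any inverse-polynomial accuracy. The ellipsoid method (Grötschel et al. 1988), with these approximate gradients as cuts, finds a $\delta$-minimizer and the minimum to accuracy $\delta$ within the stated time.

By Corollary 1, the approximation of $M_1^*$ solves Task 2. The $\delta$-minimizer of $M_\theta$ solves Task 1 and, on the homogeneous variant, Task 3. ∎
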